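# Strong Relaxations of Classification Trees with Depth-Independent Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-flow model of Aghaei, Gómez, and Vayanos is the standard strong mixed-integer optimization (MIO) formulation for classification trees. At depth $d$ it spends on the order of $2^d$ variables and constraints per datapoint. We ask how many of these its linear optimization (LO) bound needs, and show that the number does not depend on $d$. For every dataset with $K$ classes, the relaxation is equivalent to that of a tree of depth $\lceil\log_2K\rceil+1$ with two extra arcs, and $d$ enters only as a right-hand side. The equivalence is exact for all objectives and constraints on the predictions, including fairness constraints. With two classes, fifteen fixed Benders' cuts per datapoint, out of $2^{2^d}-1$ facets, give the full bound. Exponential size is instead the price of an exact decomposable formulation with small coefficients, for which we give nearly matching bounds. We also characterize the regularized relaxation, up to additive terms, by two fractional covering problems, and we limit what split cuts can add. Finally, we show that imposing the relaxation under all encodings of the features yields a bound with a tight rounding guarantee.

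## 1. Introduction

### 1.1. Motivation & Related Work

An optimal classification tree minimizes the number of misclassified training points among all trees of a given depth. MIO is attractive for this task because it accommodates side constraints. Its ability to prove optimality rests on the LO relaxation.

*MIO Formulations.* Early formulations are due to Bertsimas and Dunn (2017), Verwer and Zhang (2019), and Günlük et al. (2021). Aghaei, Gómez, and Vayanos (2021), henceforth AGV, model each datapoint as a flow through the tree. They obtain a stronger relaxation and a Benders' decomposition with facet-defining cuts. Alston et al. (2022) give further flow-based and cut-based formulations. These flow and cut models have $\Omega(2^d)$ constraints per datapoint, whether listed in advance or generated on demand.

*Exact LO Formulations.* Tu and Fan (2026) give an integral LO formulation whose variables describe whole paths of tests. With $F$ features it has about $2^{d-1}F^d$ variables before reductions.

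*Covering Bounds.* A separate literature bounds the depth of error-free trees by covering numbers. Examples are the extended teaching dimension (Moshkov 1982, Hegedüs 1995) and the density of Bshouty and Makhoul (2018). We know of no earlier link between these quantities and the flow relaxation.

### 1.2. Discussion

AGV describe compactness and strength as competing goals. Their tables, however, suggest that the relaxation uses little of the tree. Without regularization, its bound is positive for only 7 of 48 combinations of dataset and depth. With regularization, the three MONK datasets receive the same bound at every depth, although their labels follow different rules.

This leads to our question: *how much of the tree does the strong relaxation use?* We answer it for every dataset, with no assumption on features or labels.

### 1.3. Proposed Approach & Contributions

Our starting point is that a fractional flow which has turned both left and right can afterwards be sent to any class. This has four consequences.

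*(a)* The relaxation is exactly equivalent to an LO problem whose size is independent of the depth. For $|\mathcal I|$ datapoints, the size needed for the AGV bound falls from $O(2^d(|\mathcal I|+F+K))$ to $O(K(|\mathcal I|+F+K))$.

*(b)* An exact decomposable formulation with coefficients at most $M$ attains this bound with $O(K+d+2^d/\log M)$ constraints per datapoint. Exactness alone requires $\Omega(2^d/(d+\log M))$.

*(c)* Up to additive terms, the relaxation only measures how cheaply the data can be separated from the all-zero and all-one vectors. After $\rho$ rounds of split cuts, its bound is still at most the error of any tree in its $O(2^\rho K)$ outermost leaves.

*(d)* Intersecting the relaxation over all complementations of the features gives a bound that a tree of depth $O((d/\varepsilon)\log|\mathcal I|)$ matches within a factor $1/(1-\varepsilon)$. This depth is optimal up to a constant.

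Section 2 defines the relaxation, and Section 3 proves the main theorem. Section 4 treats regularization, split cuts, and encodings. Section 5 compares the theory with AGV's tables. The remaining proofs are in the E-Companion.

## 2. The Flow Relaxation

### 2.1. Fractional Trees and Their Flow Graphs

Datapoint $i\in\mathcal I$ has features $x^i\in\{0,1\}^F$ and label $y^i\in\{1,\dots,K\}$, with $K\ge2$. We write $\bar x=\mathbf 1-x$, $e_j$ for a unit vector, and $\|\cdot\|$ for the $\ell_1$ norm. Throughout,
$$h:=\lceil\log_2K\rceil .$$
The root is node 1. The *left spine* and *right spine* are the leftmost and rightmost root-to-leaf paths.

**Definition 1 (Fractional Tree).** A *fractional tree* of depth $d$ is a perfect binary tree of depth $d$ with a probability vector $b_n\in\mathbb R^F$ at each branching node and a probability vector $w^n\in\mathbb R^K$ at each leaf. In the *flow graph* of datapoint $i$, the left and right arcs out of $n$ have capacities $b_n\cdot\bar x^i$ and $b_n\cdot x^i$. Each leaf $n$ is joined to a sink $t_k$ for each class $k$ by an arc of capacity $w^n_k$. The tree *delivers* $q^i\in\mathbb R_+^K$ if some flow from the root sends $q^i_k$ units to $t_k$ for every $k$.

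The capacities out of the root sum to one, so every flow has value at most one. Let $\mathcal Q_d$ be the set of all $(q^i)_{i\in\mathcal I}$ delivered by a common fractional tree of depth $d$. Define
$$\mathcal G_d:=\{g\in[0,1]^{\mathcal I}:(g^ie_{y^i})_{i\in\mathcal I}\in\mathcal Q_d\},\qquad \mathrm{LB}_d:=\min_{g\in\mathcal G_d}\sum_{i\in\mathcal I}(1-g^i).$$

Then $\mathrm{LB}_d$ is the bound on the number of errors given by the relaxation of AGV's formulation (1). We call it the *root bound*. Requiring $\|q^i\|=1$ instead tracks all datapoints, as in their formulation (11). Their balanced accuracy, worst-case accuracy, recall, precision, and fairness criteria are all functions of $q$.

AGV also allow predictions at interior nodes. In an *imbalanced fractional tree*, every node $n$ has vectors $b_n,w^n\ge0$ and arcs to the sinks with capacities $w^n$. At depth $d$ we have $b_n=0$, and for every $n$,
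$$\|b_n\|+\sum_{n'\preceq n}\|w^{n'}\|=1. \tag{1}$$
Here $n'\preceq n$ ranges over the path from the root to $n$, inclusive. The *size* of the tree is $\sum_n\|b_n\|$.

**Lemma 1.** *Imbalanced fractional trees of depth $d$ deliver the same set $\mathcal Q_d$.*

*Proof.* Fractional trees are a special case. Conversely, fix a feature $f$. Replace $b_n$ by $b_n+(1-\|b_n\|)e_f$ at depths below $d$, and give each node $n$ of depth $d$ the label vector $\sum_{n'\preceq n}w^{n'}$. Flow that left for a sink at an interior node now continues downward, in the direction given by $x^i_f$, and enters the same sink from depth $d$. By (1), the added flow out of $n$ is at most $1-\|b_n\|$, which is the added capacity. The new sink capacities suffice by construction. ∎

### 2.2. Single-Datapoint Facets

For a nonempty set $\mathcal A$ of leaves, let $\mathcal S(\mathcal A)$ be the set of nodes on the paths from the root to $\mathcal A$. Writing $c^i_{n,n'}$ for the capacities of the tree arcs, the corresponding Benders' cut is
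$$g^i\le\sum_{n\in\mathcal A}w^n_{y^i}+\sum_{(n,n'):\ n\in\mathcal S(\mathcal A),\ n'\notin\mathcal S(\mathcal A)}c^i_{n,n'}. \tag{2}$$

The source side of a minimum cut may be taken to be a subtree containing the root. If it contains a branching node but neither child, its capacity is at least one. Otherwise it equals some $\mathcal S(\mathcal A)$. Hence the maximum flow to $t_{y^i}$ is the minimum of 1 and the right-hand sides of (2). AGV's separation algorithm produces the cuts with $|\mathcal A|=1$.

**Proposition 1.** *Fix $i$. The polyhedron of all $(b,w,g^i)$ with $(b,w)$ a fractional tree, $g^i\le1$, and (2) is the convex hull of its points with integral $(b,w)$. If $x^i$ contains both a 0 and a 1, the $2^{2^d}-1$ inequalities (2) define distinct facets.*

Call a formulation *decomposable* if each constraint involves only $(b,w)$ and variables belonging to a single datapoint $i$, among them $g^i$. Call it *exact* if, for every integral tree $(b,w)$, the largest feasible $g^i$ is 1 when $i$ is correctly classified and 0 otherwise. By Proposition 1, no exact decomposable formulation has a root bound above $\mathrm{LB}_d$. Our results therefore describe the best bound of the whole class.

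## 3. Depth Reduction via Bypass Arcs

### 3.1. The Reduced Flow Graph

**Example 1.** Let $K=2$. Suppose the root tests $f$ and its left child tests $f'$. Every datapoint that goes left and then right has $x_f=0$ and $x_{f'}=1$. If the next node uses $(e_f+e_{f'})/2$, both of its arcs have capacity $1/2$. Two leaves with label vector $(1/2,1/2)$ then count all these datapoints as correct, whatever their labels.

The next lemma extends this device to fractional flows.

**Lemma 2.** *Consider a subtree of height $j$ with $b_n=a$ at all branching nodes and uniform label vectors. If $\varphi\le2\min\{a\cdot x^i,\,a\cdot\bar x^i\}$ and $\varphi\le2^j/K$, the subtree can carry $\varphi$ units of datapoint $i$ to the sinks in any proportions.*

*Proof.* Halve the flow at every branching node. Each tree arc carries at most $\varphi/2$. Each leaf receives at most $1/K$, which is the capacity of each of its sink arcs. ∎

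**Definition 2 (Reduced Flow Graph).** Let $d\ge h+1$ and $m:=d-h-1$. A *reduced tree* is a fractional tree of depth $h+1$ together with vectors $s^0,s^1\in\mathbb R_+^F$ satisfying
$$\|s^0\|=\|s^1\|=m. \tag{3}$$
Its flow graph for datapoint $i$ has two additional *bypass arcs*. One leaves the left child of the root and has capacity $s^0\cdot x^i$. The other leaves the right child and has capacity $s^1\cdot\bar x^i$. Both end at a node joined to all sinks by uncapacitated arcs.

**Theorem 1.** *For every dataset and every $d\ge h+1$, reduced trees deliver exactly the set $\mathcal Q_d$.*

*Proof.* The case $m=0$ is immediate, so let $m\ge1$. Below its root, a tree of depth $d$ has three kinds of parts:

- the *middle nodes*, which are the spine nodes at depths $1,\dots,m$;
- the two *outer subtrees*, which have height $h$ and are rooted at the spine nodes of depth $m+1$;
- the *inner subtrees*, which hang from the middle nodes away from the spines and have height at least $h$.

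*From a fractional tree to a reduced tree.* Keep the root and the outer subtrees. Let $s^0$ and $s^1$ be the sums of $b_n$ over the left and right middle nodes. The flow of datapoint $i$ into the left inner subtrees uses the right arcs of the left middle nodes, so it totals at most $s^0\cdot x^i$. Send it to the same sinks through the left bypass. The right side is symmetric.

*From a reduced tree to a fractional tree.* Keep the root, and use the two subtrees of the root as outer subtrees. Give every left middle node the vector $s^0/m$. In the left inner subtrees, use uniform label vectors and give every branching node the vector
$$a=\tfrac12\,(b_1+s^0/m).$$
Define the right side in the same way from $s^1$. None of these choices depends on the datapoint. We route flow on the left; the right side follows by exchanging $x^i$ and $\bar x^i$.

Fix $i$ and its flow in the reduced graph. Let $p=s^0\cdot x^i/m$, and let $\Phi\le b_1\cdot\bar x^i$ be the flow on the left arc of the root. We may assume that the left bypass carries exactly $\min\{\Phi,mp\}$. If it carries less, scale down the flow in the left outer subtree and send the removed amounts to the same sinks through the bypass.

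In the tree of depth $d$, send $\Phi$ down the left spine. At each middle node, divert $p$ units to the right, or all that remains if this is less. Each left arc out of a middle node then carries at most $\max\{0,\Phi-p\}\le1-p$, so its capacity is respected. The outer subtree receives $\max\{0,\Phi-mp\}$, as it did in the reduced graph, and routes it as before.

An inner subtree receives some $\varphi\le\min\{p,\Phi\}$. We have
$$a\cdot x^i\ge \frac p2\ge\frac\varphi2,\qquad a\cdot\bar x^i\ge\frac{b_1\cdot\bar x^i}{2}\ge\frac\varphi2,\qquad \varphi\le1\le\frac{2^h}K.$$
By Lemma 2, it can send this flow to the sinks in the proportions used by the bypass. Thus $q^i$ is delivered. ∎

### 3.2. Consequences for Benders' Decomposition

**Corollary 1.** *Let $d\ge h+1$.*

*(i) $\mathrm{LB}_d$ is the value of an LO problem with $O(K(|\mathcal I|+F+K))$ variables and constraints. It can be computed in time polynomial in $|\mathcal I|$, $F$, $K$, and $\log d$.*

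*(ii) On this range of depths, $\mathrm{LB}_d$ is a convex function of $d$.*

*(iii) The set $\mathcal G_d$ is unchanged if (2) is imposed only for subsets $\mathcal A$ of the $2^h$ leftmost and $2^h$ rightmost leaves. For $K=2$, these are fifteen cuts per datapoint.*

*Proof.* A reduced tree has $O(K)$ nodes, and datapoint $i$ needs only the sink $t_{y^i}$. This gives (i). The depth occurs only on the right-hand side of (3), which gives (ii).

For (iii), let $(b,w,g)$ with $g\in[0,1]^{\mathcal I}$ satisfy the retained cuts. Form a reduced tree as in the first half of the proof of Theorem 1. By the argument of Section 2.2, a minimum cut of capacity below one in its flow graph corresponds to a nonempty set $\mathcal A$ of its leaves. This cut contains a bypass exactly when $\mathcal A$ has a leaf on that side. Its capacity is therefore the right-hand side of (2) for the same leaves in the original tree. Hence the reduced tree delivers $g$, and Theorem 1 applies. ∎

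**Remark 1.** AGV generate cuts at the root of the search by repeatedly solving one LO problem per datapoint. With two classes and no regularization, the fifteen cuts give the same bound without separation. The other cuts can still matter after branching, and we make no claim about total solution time.

### 3.3. The Price of Exactness

The reduced graph alone is not an exact formulation. The next theorem shows that the exponential size comes from exactness, and that it can be traded against the size of the coefficients.

**Theorem 2.** *Let $d\ge h+1$ and let $M\ge2$ be an integer. Consider exact decomposable MIO formulations with integer coefficients of absolute value at most $M$.*

*(i) One of them has root bound $\mathrm{LB}_d$ and $O(K+d+2^d/\log M)$ variables and constraints per datapoint.*

*(ii) Each of them has at least $2^d/\log_2(2^{d+1}M+1)$ constraints for every datapoint whose feature vector contains both a 0 and a 1.*

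The bounds match up to a constant when $d\le\log_2M\le2^d/(d+K)$. For bounded coefficients, the flow formulation is within a factor $O(d)$ of the smallest size per datapoint. Very large values of $M$ are of theoretical interest only.

## 4. Generalizations

### 4.1. Regularized Trees

AGV's formulation (7) is equivalent to minimizing $(1-\lambda)\sum_i(1-g^i)$ plus $\lambda$ times the size of the tree. Let $\mathrm{LB}_d(\lambda)$ be the value of its relaxation. Theorem 1 does not preserve size, but an approximate version does. For $g\in[0,1]^{\mathcal I}$, define
$$\kappa_0(g):=\min\{\|s\|:\ s,u\ge0,\ \|u\|=1,\ g^i\le u_{y^i}+s\cdot x^i\ \ \forall i\in\mathcal I\}, \tag{4}$$
with value $\infty$ if the problem is infeasible. Define $\kappa_1(g)$ likewise with $\bar x^i$ in place of $x^i$.

**Theorem 3.** *(i) If an imbalanced fractional tree of depth $d$ and size $B$ delivers $g$, then $\max\{\kappa_0,\kappa_1\}\le d$ and $\kappa_0+\kappa_1\le B+1$.*

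*(ii) If $\kappa_0$ and $\kappa_1$ are finite, some imbalanced fractional tree delivers $g$ with depth at most $\lceil\max\{\kappa_0,\kappa_1\}\rceil+h+1$ and size at most $\kappa_0+\kappa_1+8K$.*

Let $C_d(\lambda)$ be the minimum of $(1-\lambda)\sum_i(1-g^i)+\lambda(\kappa_0+\kappa_1)$ over all $g$ with $\kappa_0,\kappa_1\le d$. For $d\ge h+1$, Theorem 3 gives
$$C_d(\lambda)-\lambda\ \le\ \mathrm{LB}_d(\lambda)\ \le\ C_{d-h-1}(\lambda)+8K\lambda .$$

Problem (4) chooses a fractional label for the all-zero vector and buys features that separate datapoints from that vector. Neither covering problem asks that two datapoints with different labels be separated from each other.

**Remark 2.** Our constructions reuse features along a path. One could forbid this by requiring $\sum_{n'\preceq n}b_{n'}\le\mathbf 1$. For $K=2$ and $F\ge2$, every $g\in\mathcal G_d$ is still delivered under this restriction by an imbalanced fractional tree of depth at most $2d$; see EC.3.

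### 4.2. Split Cuts

A *split cut* for a polyhedron is an inequality valid on both sides of a disjunction $\pi\cdot(b,w,g)\le\pi_0$ or $\pi\cdot(b,w,g)\ge\pi_0+1$, with $(\pi,\pi_0)$ integral. Gomory mixed-integer cuts are examples. A *round* adds all split cuts. We start from the relaxation of the Benders' main problem with all inequalities (2).

**Theorem 4.** *Let $0\le\rho\le d-h-1$, and let $T$ be any balanced classification tree of depth $d$. After $\rho$ rounds, the bound is at most the number of errors that $T$ makes in its $2^{h+\rho}$ leftmost and $2^{h+\rho}$ rightmost leaves.*

With two classes and $d\ge2$, the root bound thus never exceeds the errors of any tree in its four outermost leaves. If the dataset contains a feature and its complement, test one at the root and the other at both children. No datapoint then stays on a spine, so the bound remains zero for every $\rho\le d-h-2$.

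### 4.3. Changing the Encoding

The vectors $\mathbf 0$ and $\mathbf 1$ are special only because of how the features were encoded. For $\sigma\in\{0,1\}^F$, let $\mathcal G_d^\sigma$ be the set $\mathcal G_d$ obtained after complementing the features with $\sigma_f=1$. Complementing a feature only exchanges children in an integral tree. Hence
$$\mathrm{LB}^*_d:=\min\Big\{\sum_i(1-g^i):\ g\in\bigcap_\sigma\mathcal G_d^\sigma\Big\}$$
is still a lower bound on the error of every tree of depth $d$.

Take weights $\theta\in\mathbb R^{\mathcal I}_+$. By Theorem 3(i), summing the constraints of (4) with these weights shows that every $g\in\mathcal G_d^\sigma$ satisfies
$$\sum_i\theta_ig^i\ \le\ \max_k\sum_{i:\,y^i=k}\theta_i\ +\ d\,\max_f\sum_{i:\,x^i_f\ne\sigma_f}\theta_i. \tag{5}$$
For distinct labels, $g=\mathbf 1$, and 0–1 weights, this is the density bound of Bshouty and Makhoul (2018).

For $\mathcal C\subseteq\mathcal I$, let $P(\mathcal C)$ count the unordered pairs in $\mathcal C$ with different labels. Splitting greedily on this count is a standard way to build error-free trees (Moshkov 2004, Cicalese et al. 2014). We stop it early, at a point where each leaf supplies an inequality (5).

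> **Algorithm 1.** *Input:* the data, $d$, and $\varepsilon\in(0,1)$.
>
> 1. Set $\delta=\varepsilon/(4d)$ and start from a single leaf containing $\mathcal I$.
> 2. While some leaf $\mathcal C$ with $P(\mathcal C)>0$ can be split by a feature into two parts that each have $P\le(1-\delta)P(\mathcal C)$, perform that split.
> 3. Label each leaf with its largest class.

Both parts of every split are nonempty, so the algorithm runs in polynomial time.

**Theorem 5.** *(i) Algorithm 1 returns a tree of depth at most $\lceil(8d/\varepsilon)\ln|\mathcal I|\rceil$ with at most $\mathrm{LB}_d^*/(1-\varepsilon)$ errors. At most $|\mathcal I|$ explicit inequalities (5) certify this.*

*(ii) For all $d\ge3$ and $0<\varepsilon\le1/4$, there are arbitrarily large two-class datasets on which every tree with at most $\mathrm{LB}_d^*/(1-\varepsilon)$ errors has depth $\Omega((d/\varepsilon)\log|\mathcal I|)$.*

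No such guarantee holds for $\mathrm{LB}_d$. Two datapoints with features $(0,1)$ and different labels have $\mathrm{LB}_d=0$, yet every tree makes an error.

## 5. Comparison with Published Experiments

The relaxation values in AGV's electronic companion allow a check of the theory; we ran no new computations. For one-hot data, the spine construction has a closed form that ignores the labels.

**Proposition 2.** *Suppose an attribute with $\nu\ge K$ levels is one-hot encoded, and let $\beta=\nu(K-1)/K$. Then $\mathrm{LB}_d(\lambda)\le\lambda\beta$ for all $d\ge\lceil\beta\rceil$.*

*Proof.* Let $a$ be uniform on the $\nu$ features, so that $a\cdot x^i=1/\nu$ for all $i$. Take a left spine of $j=\lceil\beta\rceil$ nodes. The first $j-1$ use $a$, and the last uses $\alpha a$, where $\alpha=\beta-j+1$. No other node branches. Spread the prediction masses determined by (1) uniformly over the classes.

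The first $j-1$ right children each absorb $1/\nu\le1/K$. The last spine node absorbs $(1-\alpha)/K$, its right child absorbs $\alpha/\nu$, and its left child absorbs $\alpha/K\le\alpha(1-1/\nu)$. The total is $\beta/\nu+1/K=1$. The left arcs out of the first $j-1$ nodes carry at most $1-1/\nu$, their capacity. So $g=\mathbf 1$ is delivered with size $\beta$. ∎

AGV report averages over $\lambda\in\{0.1,\dots,0.9\}$, for which this bound equals $\beta/2$. It agrees with eighteen of their entries to all printed digits.

| Dataset | $K$ | $\nu$ | Depths | $\beta/2$ | Reported (absolute value) |
|---|---|---|---|---|---|
| monk1, monk2, monk3 | 2 | 3 | 2–5 | 0.75 | 0.75 |
| hayes-roth | 3 | 3 | 2–5 | 1.00 | 1.00 |
| balance-scale | 3 | 5 | 4–5 | 1.67 | 1.67 |

For $\lambda=0$, the reported bound on balance-scale first vanishes at depth $4=\lceil\beta\rceil$. The only dataset with a positive bound at all four depths is spect. Its values $10.26$, $7.00$, $5.17$, $3.76$ form a convex sequence, as Corollary 1(ii) requires.

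## 6. Conclusion

The strength of the flow formulation comes from two paths and $O(K)$ leaves, and its bound can be computed in polynomial time at any depth. The rest of the model is needed for exactness. A better root bound requires constraints that couple datapoints, and inequalities (5) are one such family with a tight guarantee. We leave open whether the regularized relaxation also has an exact description of depth-independent size.

# E-Companion

## EC.1. Proof of Proposition 1

*Convex hull.* Let $\phi_n$ be the maximum flow from $n$ to $t_{y^i}$. At a leaf, $\phi_n=w^n_{y^i}$. At a node with children $\ell$ and $r$,
$$\phi_n=\min\{b_n\cdot\bar x^i,\phi_\ell\}+\min\{b_n\cdot x^i,\phi_r\}.$$

We show by induction that some random integral subtree at $n$ has mean $(b,w)$ and classifies $i$ correctly with probability $\phi_n$. At a leaf, draw the label from $w^n$. At a branching node, draw the test from $b_n$. Any two events can be coupled so that one contains the other. Couple the left subtree with the test in this way, so that "$i$ goes left and the left subtree is correct" has probability $\min\{b_n\cdot\bar x^i,\phi_\ell\}$. Do the same on the right. This completes the induction.

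Thus $(b,w,\phi_1)$ is an average of feasible points with integral trees. Lowering their last coordinates gives every $g^i\le\phi_1$.

*Facets.* It suffices to show that each inequality (2) is irredundant, since none is an implicit equality. Because $x^i$ contains a 0 and a 1, the two capacities at a node can be any nonnegative pair with sum one.

Fix $\mathcal A$. At nodes with exactly one child in $\mathcal S(\mathcal A)$, put capacity one on the arc to that child. At all other branching nodes, use capacities $1/2$. Set $w^n_{y^i}=0$ on $\mathcal A$ and $w^n_{y^i}=1$ on the other leaves.

The cut for $\mathcal A$ has capacity zero. A cut for $\mathcal A'\not\subseteq\mathcal A$ has capacity at least one. For nonempty $\mathcal A'\subsetneq\mathcal A$, the path to a leaf of $\mathcal A\setminus\mathcal A'$ leaves $\mathcal S(\mathcal A')$ at a node with both children in $\mathcal S(\mathcal A)$. That cut therefore has capacity at least $1/2$. So $g^i=1/2$ violates only the inequality for $\mathcal A$. ∎

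## EC.2. Proof of Theorem 2

*(i)* Fix $i$ and let $L_a=2^{a+1}-1$. For a leaf $n$, set $Y_n=w^n_{y^i}$. For a node $n$ of height $a\ge1$ with children $\ell$ and $r$, set
$$Y_n=b_n\cdot x^i+2Y_\ell+2^{L_{a-1}+1}Y_r.$$
These expressions are linear in $(b,w)$. For an integral tree, $Y_n$ is an integer in $[0,2^{L_a}-1]$.

Let $j\le d$ be largest with $2^{L_j}\le M$. Require a unit flow through the top $d-j$ levels, within the capacities, and let $\zeta_n$ be the flow into a node $n$ of height $j$. Introduce a variable $V_j$ and impose
$$|V_j-Y_n|\le M(1-\zeta_n)\qquad\text{for all $n$ of height }j.$$
For $a=j,\dots,1$, introduce a binary variable $\tau_a$, integer variables $V_a',V_a''\in[0,2^{L_{a-1}}-1]$, and a variable $V_{a-1}$, subject to
$$V_a=\tau_a+2V'_a+2^{L_{a-1}+1}V''_a,\qquad |V_{a-1}-V_a'|\le M\tau_a,\qquad |V_{a-1}-V''_a|\le M(1-\tau_a).$$
Finally, impose $g^i\le V_0$.

For an integral tree, uniqueness of binary expansions forces $V_a=Y_n$, where $n$ is the node of height $a$ on the path of $i$. These values satisfy all the constraints, so the formulation is exact. It has $O(2^{d-j}+j)$ variables and constraints per datapoint. Either $j=d$ or $2^{j+2}>\log_2M$, so this is $O(d+2^d/\log M)$.

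Now also require a flow of value $g^i$ to $t_{y^i}$ in the reduced graph formed from $(b,w)$ in the proof of Theorem 1. This adds $O(K)$ variables and constraints with coefficients in $\{0,\pm1\}$, and it preserves exactness. The root bound is at least $\mathrm{LB}_d$ by Theorem 1 and at most $\mathrm{LB}_d$ by Proposition 1.

*(ii)* We use the counting argument of coin weighing (Erdős and Rényi 1963). Fix a class $k\ne y^i$ and consider the $2^{2^d}$ labelings of the leaves by $y^i$ and $k$. In each of the $R$ constraints of datapoint $i$, the terms in $w$ sum to an integer in $[-2^dM,2^dM]$.

If two labelings gave the same $R$ sums, they would allow the same values of $g^i$ for every $b$. But some integral $b$ sends $i$ to a leaf where they differ, which contradicts exactness. Hence $(2^{d+1}M+1)^R\ge2^{2^d}$. ∎

## EC.3. Proofs of Theorem 3 and Remark 2

*Theorem 3(i).* Let $s$ and $u$ be the sums of $b_n$ and $w^n$ over the left spine. Then $\|s\|\le d$, and $\|u\|=1$ by (1). The cut whose source side is this spine has capacity $u_{y^i}+s\cdot x^i$, so $\kappa_0\le\|s\|$. The right spine bounds $\kappa_1$ in the same way. The spines share only the root, so $\kappa_0+\kappa_1\le B+1$.

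*Theorem 3(ii).* Let the root test an arbitrary feature $f$. We build the left subtree, which serves the datapoints with $x^i_f=0$. The right subtree is built symmetrically from $\kappa_1$.

Let $m=\lceil\kappa_0\rceil$, and take $(s,u)$ feasible in (4) with $\|s\|=m$. If $m=0$, use a leaf with label vector $u$. Otherwise use a left spine of $m$ nodes with $b_n=s/m$, ending in such a leaf. Attach a subtree of height $h$ to the right of the first node. Attach a subtree of height $h'=\max\{0,\lceil\log_2(K/m)\rceil\}$ to the right of each of the others. In these subtrees, use $a=(e_f+s/m)/2$ and uniform label vectors.

Fix $i$ with $x^i_f=0$ and let $p=s\cdot x^i/m$. Then $a\cdot x^i\ge p/2$ and $a\cdot\bar x^i\ge1/2$. By Lemma 2, the first subtree can absorb $p$, and each of the others can absorb $\min\{p,1/m\}$.

Send $g^i$ down the spine, diverting these amounts while flow remains. Each left arc out of the $m$ nodes carries at most $1-p$. If $p\le1/m$, the last leaf receives $\max\{0,g^i-mp\}\le u_{y^i}$. If $p>1/m$, it receives nothing, since $p+(m-1)/m>1$.

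This side has depth at most $m+h+1$. For $m\ge1$, its number of branching nodes is
$$m+(2^h-1)+(m-1)(2^{h'}-1)\le m+4K-2<\kappa_0+4K-1.$$
Here we used $2^h<2K$, together with the fact that either $h'=0$ or $m2^{h'}<2K$. Adding the root and the right side gives the size bound. ∎

*Remark 2.* Take feasible pairs $(s^0,u^0)$ and $(s^1,u^1)$ for the two covering problems with $\|s^0\|,\|s^1\|\le d$. Let $v=\min\{\mathbf 1,s^0+s^1\}$, coordinatewise. Since $g\le\mathbf 1$, the vector $v$ can replace both $s^0$ and $s^1$. Increase $v$ within $[0,1]^F$ until $m=\|v\|$ is an integer in $[2,2d]$.

Use $v/m$ at the root and at the next $m-1$ nodes of each spine. End the spines in leaves with label vectors $u^0$ and $u^1$, and make every other child a leaf with label vector $(1/2,1/2)$. On every path, the vectors $b_n$ sum to at most $v\le\mathbf 1$.

Let $p=v\cdot x^i/m$. By symmetry, assume $p\le1/2$. Send $\min\{g^i,p\}$ right and then left into a uniform leaf. Send the rest, which is at most $1-p$, down the left spine, diverting up to $p$ into each of its $m-1$ uniform leaves. The last leaf receives $\max\{0,g^i-mp\}\le u^0_{y^i}$. ∎

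## EC.4. Proof of Theorem 4

Set $g^i=0$ for the errors counted in the statement, and $g^i=1$ for all other datapoints. We exhibit a point with this $g$ that survives $\rho$ rounds.

*A cube of fractional trees.* Keep $T$ on both spines and on its leftmost and rightmost subtrees of height $h+\rho$. What remains consists of subtrees of height at least $h+\rho$, each hanging from a spine node other than the root. Keep $T$ on those that no datapoint enters.

For each of the others, the path leading to it turns both left and right. So there are features $f_0\ne f_1$ on which all entering datapoints have values 0 and 1, respectively. Give each node $n$ of the subtree a parameter $\xi_n\in[0,1]$. At a branching node, set $b_n=(1-\xi_n)e_{f_0}+\xi_ne_{f_1}$. At a leaf, set $w^n=(1-\xi_n)e_k+\xi_ne_{k'}$ for a pair of distinct classes. Since $2^h\ge K$, the pairs can be chosen so that every class appears in every subtree of height $h-1$.

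Call $\xi$ *$r$-fixed* if its coordinates lie in $\{0,1/2,1\}$ and at most $r$ of them are integral.

*Claim.* For the entering datapoints, a subtree of height $H$ with $r$-fixed parameters carries $1/2$ to any given class if $H\ge h-1+r$. It carries 1 if $H\ge h+r$.

We use induction on $r$. For the first statement with $r=0$, follow a path to a leaf where the class appears. For $r\ge1$, some child is reached by an arc of capacity at least $1/2$ and has an $(r-1)$-fixed subtree. Indeed, if the root parameter is integral, take the child it selects. Otherwise take a child with the fewest integral coordinates.

For the second statement, if the root parameter is integral, apply induction to the selected child. If it is $1/2$, apply the first statement to both children. This proves the claim. Consequently every $\rho$-fixed $\xi$, together with $g$, gives a point of the relaxation.

*One round.* This step follows Chvátal et al. (1989) and Cornuéjols and Li (2002). Suppose a polyhedron contains all $(r+1)$-fixed points, and let $\xi$ be $r$-fixed. The quantity $\pi\cdot(b,w,g)$ is an affine function of $\xi$ with integer coefficients and integer constant term.

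If $\xi$ violates the disjunction, this function equals $\pi_0+1/2$ at $\xi$. Some coordinate equal to $1/2$ then has a nonzero coefficient. Setting it to 0 and to 1 gives two points of the polyhedron that satisfy the disjunction and have midpoint $\xi$. So $\xi$ satisfies every split cut.

After $\rho$ rounds, the point with all $\xi_n=1/2$ therefore remains feasible. ∎

## EC.5. Proof of Theorem 5

*(i)* A node at depth $j$ has $P<e^{-\delta j}|\mathcal I|^2$, and it is split only if $P\ge1$. This gives the depth bound.

Consider a final leaf $\mathcal C$ with $\mu>0$ errors. Let $n_1\ge n_2$ be its two largest class counts, so that $|\mathcal C|=n_1+\mu$ and $n_2\le\mu$. Every pair with different labels contains a misclassified datapoint. Hence $P(\mathcal C)\le\mu|\mathcal C|$.

Because $\mathcal C$ was not split, each feature $f$ has a value $\sigma_f$ whose side retains more than $(1-\delta)P(\mathcal C)$ pairs. Fewer than $\delta P(\mathcal C)$ pairs therefore meet the set $\mathcal D_f=\{i\in\mathcal C:x^i_f\ne\sigma_f\}$. Let $\deg(i)$ count the datapoints of $\mathcal C$ whose label differs from $y^i$. Then
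$$\sum_{i\in\mathcal D_f}\deg(i)\le2\delta\mu|\mathcal C|.$$

Set $\theta_i=n_2/n_1$ on the largest class of $\mathcal C$, $\theta_i=1$ on the rest of $\mathcal C$, and $\theta_i=0$ elsewhere. For $i\in\mathcal C$ we have $\theta_i\le2\deg(i)/|\mathcal C|$. Outside the largest class, this holds because $\deg(i)\ge|\mathcal C|/2$. Inside it, it holds because $\deg(i)=\mu$ and $n_2(n_1+\mu)\le2\mu n_1$. Thus each $\mathcal D_f$ has weight at most $4\delta\mu$.

The total weight is $\mu+n_2$, and the heaviest class has weight $n_2$. By (5), every $g\in\mathcal G_d^\sigma$ satisfies
$$\sum_{i\in\mathcal C}(1-g^i)\ \ge\ \sum_i\theta_i(1-g^i)\ \ge\ \mu-4\delta d\mu\ =\ (1-\varepsilon)\mu.$$
Summing over the at most $|\mathcal I|$ leaves proves (i).

*(ii)* We use copies of the standard set cover gap instance (Vazirani 2001, Chapter 13). Let $J=\lfloor(d-2)/(4\varepsilon)\rfloor\ge1$, and choose $r\ge1$ with $2^r\ge J$.

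The features are the pairs $(j,c)$ with $1\le j\le J$ and $c\in\mathbb F_2^r$. Class 1 has one datapoint for each pair $(j,a)$ with $a\in\mathbb F_2^r\setminus\{0\}$. Its feature $(j',c)$ equals one exactly when $j'=j$ and $a\cdot c=1$ in $\mathbb F_2$. Class 2 consists of the zero vector alone.

Let $g^i=1$ on class 1 and $g^i=2\varepsilon$ on the zero vector. We show that $\kappa_0(g)\le d-2$ under every encoding $\sigma$.

- If $\sigma_f=1$ for some $f$, take $u=e_1$ and $s=e_f$.
- If $\sigma=\mathbf 0$, take $u=(1-2\varepsilon,2\varepsilon)$ and give every feature weight $4\varepsilon/2^r$. Each datapoint of class 1 has $2^{r-1}$ ones, so $s\cdot x^i=2\varepsilon$. Moreover, $\|s\|=4\varepsilon J\le d-2$.

The value $\kappa_1$ under $\sigma$ equals $\kappa_0$ under $\bar\sigma$, so it is also at most $d-2$. Theorem 3(ii) and Lemma 1 give $g\in\mathcal G_d^\sigma$ for all $\sigma$. Hence $\mathrm{LB}_d^*\le1-2\varepsilon$, and a tree with at most $\mathrm{LB}_d^*/(1-\varepsilon)<1$ errors makes none.

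The path of the zero vector in such a tree must test at least $r$ features $(j,c)$ for each $j$. Otherwise some $a\ne0$ is orthogonal to all the tested vectors $c$, and datapoint $(j,a)$ reaches the same leaf. The depth is therefore at least $Jr$. Since $|\mathcal I|\le J2^r\le4^r$, this is at least $\tfrac12J\log_2|\mathcal I|=\Omega((d/\varepsilon)\log|\mathcal I|)$. ∎
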